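# Optimal Normal Approximation and Coverage for High Dimensional Smooth Additive Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $\mathcal N(\boldsymbol\theta,\sigma^2\mathbf I_d)$ vectors with $d=\lfloor n^\alpha\rfloor$, $0<\alpha<1$, and let $f$ be a known additive function with components in a Hölder ball of order $\beta>1$. We determine how close to normal an estimator of $f(\boldsymbol\theta)$ can be, uniformly over parameters with $\|\nabla f(\boldsymbol\theta)\|\ge c_0\sqrt d$ for a small constant $c_0$. Put $b=\sqrt d\,n^{-(\beta-1)/2}(\log n)^{-\beta/2}$ and $\kappa=(nd)^{-1/2}$. Under Cramér–Rao scaling, the minimax Kolmogorov error over all estimators has order $1\wedge(b+\kappa)$, so smoothness beyond $2+2\alpha$ does not help. For known $\sigma$, inflating the variance by a factor $1+\delta\le2$ replaces $\kappa$ by $\kappa^2/(\kappa+\delta)$ when $\delta$ is below a small multiple of $(nd)^{-1/3}$, and removes this term when $\delta$ is above a large multiple. For $\beta\ge1+\alpha$, the minimax coverage error has order $b$ for one-sided bounds that lie within a constant number of standard errors of the target, and order $b^2$ for intervals of asymptotically efficient length. Attaining the coverage rates requires only a known compact range for $\sigma$.

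## 1. Introduction

Suppose that we observe

$$\mathbf x_r=\boldsymbol\theta+\boldsymbol\varepsilon_r,\qquad r=1,\dots,n,\tag{1.1}$$

where the $\boldsymbol\varepsilon_r$ are independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I_d)$ vectors and $d=\lfloor n^\alpha\rfloor$ with $\alpha\in(0,1)$. The target is

$$f(\boldsymbol\theta)=\sum_{j=1}^d f_j(\theta_j),\tag{1.2}$$

with known components of smoothness $\beta>1$. Its Cramér–Rao standard error is $s(\boldsymbol\theta)=\sigma\|\nabla f(\boldsymbol\theta)\|/\sqrt n$.

Zhou and Li (2021) studied an iterative bootstrap estimator in this model. When $\|\nabla f(\boldsymbol\theta)\|\asymp\sqrt d$, their Theorems 5.1 and 5.2 bound the Kolmogorov distance between the standardized estimator and $\mathcal N(0,1)$ by a multiple of

$$\frac{\sqrt d}{n^{(\beta-1)/2}}+\sqrt{\frac{\log n}{n}}.\tag{1.3}$$

This is their guarantee for confidence intervals. Their lower bound concerns mean squared error, and it does not say whether another estimator improves on (1.3). They also leave open the case of unknown $\sigma$ and the sharpness of the condition $\beta>1+\alpha$.

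Normal approximations for particular bias-corrected estimators of general smooth functions appear in Koltchinskii and Zhilova (2021), Zhou and Li (2019) and Zhou, Li and Zhang (2021). Another line of work finds minimax risks of nonsmooth integral and additive functionals, see Lepski et al. (1999), Cai and Low (2011), Collier and Comminges (2019) and Polyanskiy and Wu (2019). The logarithmic gain in our bias term is the phenomenon found there. Uniform and optimal coverage errors were studied in other models by Hall and Jing (1995) and Calonico et al. (2022). In fixed dimension, higher order coverage corrections are classical (Beran, 1987; Hall, 1992), as is the principle that first order efficiency constrains second order behavior (Bickel et al., 1981). We know of no earlier matching bounds, over all procedures, for normal approximation or coverage in model (1.1)–(1.2).

**Contributions and paper organization.** The results hold on the set where $\|\nabla f(\boldsymbol\theta)\|\ge c_0\sqrt d$, and the rates are expressed through

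$$b=\frac{\sqrt d}{n^{(\beta-1)/2}(\log n)^{\beta/2}},\qquad \kappa=\frac1{\sqrt{nd}}.$$

Section 3 improves (1.3) to $b+\kappa$ when only a range for $\sigma$ is known. Section 4 shows that, for known $\sigma$, a relative variance increase of order $(nd)^{-1/3}$ removes the term $\kappa$. Section 5 constructs a pivot with one-sided error $O(b)$ and two-sided error $O(b^2)$, again using only a range for $\sigma$. Section 6 proves that these rates, and the order $(nd)^{-1/3}$, cannot be improved. The coverage lower bounds assume $\beta\ge1+\alpha$ and restrict the size of the confidence set. No lower bound assumes unbiasedness or an Edgeworth expansion.

## 2. Preliminaries

### 2.1. Notations

The standard normal distribution function and density are $\Phi$ and $\phi$. The letters $Z,Z'$ denote standard normal variables independent of everything else. A *complex normal* variable is a copy of $Z+iZ'$. Statistics may be randomized.

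All statements are for sufficiently large $n$. Constants may depend on $\alpha,\beta$, on $L,c_0,\sigma_0$ below, and on other quantities declared fixed. Upper bounds are uniform in $f,\boldsymbol\theta,\sigma,\delta$. A quantity is *negligible* if it is $O(n^{-\beta})$. Note that $n^{-\beta}\log n=o(b\wedge b^2)$ and $1/n=o(\kappa)$.

### 2.2. Hölder Class and Approximation Error

Let $\ell$ be the largest integer smaller than $\beta$.

**Definition 1.** *The class $\mathcal F_d^\beta$ consists of the functions (1.2) whose components $f_j:\mathbb R\to\mathbb R$ satisfy*

$$\max_{0\le k\le\ell}\|f_j^{(k)}\|_\infty\le L,\qquad |f_j^{(\ell)}(x)-f_j^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}.$$

Fix $c_0>0$ and set $\Theta_f=\{\boldsymbol\theta:\|\nabla f(\boldsymbol\theta)\|\ge c_0\sqrt d\}$. We assume $\sigma\in[\sigma_0,1]$ for a fixed $\sigma_0>0$, and take $\sigma=1$ when it is known. For an estimator $T$ and $\delta\in[0,1]$, define

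$$\Delta_\delta(T,f)=\sup_{\boldsymbol\theta\in\Theta_f}\sup_{x\in\mathbb R}\left|\mathbb P_{\boldsymbol\theta}\left\{\frac{T-f(\boldsymbol\theta)}{\sqrt{1+\delta}\,s(\boldsymbol\theta)}\le x\right\}-\Phi(x)\right|,\tag{2.1}$$

and put $\Delta_\delta^*=\sup_{f\in\mathcal F_d^\beta}\inf_T\Delta_\delta(T,f)$. Bound (1.3) concerns $\delta=0$.

## 3. Bias Reduction

Set

$$K=\lceil7\beta/\alpha\rceil,\qquad \rho=\tfrac14\min\{\alpha,\beta-1\},\qquad \eta=n^{\rho-(\beta-1)/2}.$$

Then $\eta\le n^{-\rho}$ and $\eta=o(b)$. Let $\Lambda=\sqrt{a\,n\log n}$, where $\sqrt a=\min\{1/(16K),\ \rho/(8\beta+12)\}$.

Fix a real even Schwartz function $Q$ whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Define

$$F_j(x)=\int f_j(x-t/\Lambda)Q(t)\,dt,\qquad F(\boldsymbol\theta)=\sum_jF_j(\theta_j).$$

Each $F_j$ extends to an entire function of exponential type at most $\Lambda$. Denote its Taylor polynomial at $x$ by $P_{j,x}(w)=\sum_{k\le\ell}F_j^{(k)}(x)w^k/k!$.

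**Lemma 1.** *For $0\le k\le\ell$, we have $\|F_j^{(k)}-f_j^{(k)}\|_\infty\lesssim\Lambda^{k-\beta}$. For $0<\tau\le2/\sqrt n$, $x\in\mathbb R$, $w\in\mathbb C$ and $k=0,1,2$,*

$$\tau^{k-1}\big|F_j^{(k)}(x+\tau w)-P_{j,x}^{(k)}(\tau w)\big|\lesssim\eta\,\mathcal E(w),\tag{3.1}$$

*where $\mathcal E(w)=n^{-\rho/2}\exp\{2\sqrt a(\log n+|w|^2)\}$. Moreover, $\mathcal E(w)\le1$ if $|w|^2\le2(\beta+1)\log n$, and $\|\max_{j\le d}\mathcal E(w_j)\|_{L^{2K}}\lesssim1$ for complex normal $w_j$.*

The proof is in Appendix A.1. The contrast $\boldsymbol\xi=(\mathbf x_1-\mathbf x_2)/\sqrt{2n}$ is independent of the sample mean $\bar{\mathbf x}$ and has the law of $\bar{\mathbf x}-\boldsymbol\theta$. Thus $\bar x_j+i\xi_j=\theta_j+\tau w_j$, with $\tau=\sigma/\sqrt n$ and independent complex normal $w_j$. By the mean value property,

$$\widehat f=\sum_{j=1}^d\operatorname{Re}F_j(\bar x_j+i\xi_j)\tag{3.2}$$

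is unbiased for $F(\boldsymbol\theta)$. Debiasing by imaginary noise comes from Stefanski (1989) and Stefanski et al. (2005). The frequency truncation follows Zhou and Li (2019).

**Theorem 3.1.** *Let $\beta>1$, $f\in\mathcal F_d^\beta$ and $\sigma\in[\sigma_0,1]$. Then $\Delta_0(\widehat f,f)\lesssim b+\kappa$.*

The proof is in Appendix A.2.

**Remark 1.** Estimator (3.2) does not use $\sigma$. Its second error term decreases with the dimension, unlike the second term of (1.3).

## 4. Normal Approximation

In this section $\sigma=1$ and $\tau=n^{-1/2}$. The term $\kappa$ reflects skewness. We spend the extra variance allowed by $\delta$ on noise that cancels the unwanted cumulants.

Define $c_{jk}(x)$ by the following identity of formal power series in $z$, with expectations taken coefficientwise:

$$\sum_{k\ge1}c_{jk}(x)\frac{z^k}{k!}=\log\mathbb E\exp\Big\{\frac z\tau P_{j,x}(i\tau Z)+\frac{z^2}2(1+\delta)P_{j,x}'(i\tau Z)^2\Big\}.\tag{4.1}$$

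These coefficients are real, by the symmetry of $Z$.

**Lemma 2.** *Uniformly in $x$, we have $c_{j2}(x)=\delta F_j'(x)^2+O(\tau^2)$, and $d^{1-k/2}|c_{jk}(x)|\lesssim\kappa^{k-2}$ for $3\le k\le K$.*

**Lemma 3.** *There are $c_K>0$ and real points $y_0,\dots,y_K$ with the following property. Suppose that $v_0>0$ and that $\Gamma_3,\dots,\Gamma_K$ are real numbers with $|\Gamma_k|\le c_Kv_0^{k/2}$. Then some law on the points $\sqrt{v_0}\,y_m$ has mean zero, variance $v_0$ and higher cumulants $\Gamma_3,\dots,\Gamma_K$. Its weights are fixed polynomials of degree at most $K$ in the numbers $\Gamma_kv_0^{-k/2}$. A variable $Y$ with this law satisfies, for $|u|\sqrt{v_0}\le1$,*

$$\mathbb Ee^{iuY}=\exp\Big\{-\frac{v_0u^2}2+\sum_{k=3}^K\Gamma_k\frac{(iu)^k}{k!}\Big\}+O\big((|u|\sqrt{v_0})^{K+1}\big).\tag{4.2}$$

Both lemmas are proved in Appendix A.3. For $\delta\le\kappa$, put $T_\delta=\widehat f$. For $\delta>\kappa$, put $g_j(x)=\mathbb EF_j(x+i\tau Z)$, $\Gamma_k=d^{-k/2}\sum_jc_{jk}(\bar x_j)$, and

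$$T_\delta=\sum_jg_j(\bar x_j)+\tau\sqrt d\,\zeta,\qquad \zeta=Y+(\Gamma_2-v_0)_+^{1/2}Z'.\tag{4.3}$$

To specify $Y$ and $v_0$ given the data, fix a large constant $M$ and let $C_*=4M/c_0^2$.

**(a)** If $\delta\ge C_*\kappa^{2/3}$, take $v_0=M\kappa^{2/3}$ and draw $Y$ from Lemma 3.

**(b)** If $\kappa<\delta<C_*\kappa^{2/3}$, take

$$h=M\kappa/\delta,\qquad h_j=h\operatorname{sign}c_{j3}(\bar x_j),\qquad \mu_j=|c_{j3}(\bar x_j)|\,d^{-3/2}h^{-3}.$$

Let $v_0=h^2\sum_j\mu_j$ and $Y=\sum_jh_j(N_j-\mu_j)$, with conditionally independent $N_j\sim\mathrm{Poisson}(\mu_j)$.

Since $\kappa^{k-2}\le\kappa^{k/3}$ for $k\ge3$, Lemma 2 shows that Lemma 3 applies in (a) once $M$ is large. For large $M$, it also gives $v_0\le c_0^2\delta/4$ in both cases.

**Theorem 4.1.** *Let $\beta>1$, $f\in\mathcal F_d^\beta$ and $\sigma=1$. For every $\delta\in[0,1]$,*

$$\Delta_\delta(T_\delta,f)\lesssim b+\frac{\kappa^2}{\kappa+\delta}.$$

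*If $C_*\kappa^{2/3}\le\delta\le1$, then $\Delta_\delta(T_\delta,f)\lesssim b$.*

The proof is in Appendix A.4.

## 5. Confidence Intervals

A confidence interval needs an observable scale, and we now let $\sigma\in[\sigma_0,1]$ be unknown. Set aside $\lceil\sqrt n\rceil$ observations as a pilot, with mean $\tilde{\mathbf x}$ and pooled sample variance $\tilde\sigma^2$. Let $n_1$ be the number of remaining observations, and put

$$\hat s^2=\Big(1+\frac1{\log n}\Big)\frac{\tilde\sigma^2\|\nabla f(\tilde{\mathbf x})\|^2}{n_1},$$

with $\hat s=1$ if this expression vanishes. Compute $\bar{\mathbf x}$ and $\boldsymbol\xi$ from the remaining observations, with $n_1$ in place of $n$, and write

$$U_j+iV_j=F_j(\bar x_j+i\xi_j)/\hat s.$$

Expand $\log\cosh x=x^2/2+\sum_{k\ge3}a_k(ix)^k/k!$ near zero. The $a_k$ are real and vanish for odd $k$. Draw $Y$ from Lemma 3 with $v_0=d^{-1/3}$ and $\Gamma_k=a_k\sum_jV_j^k$, and define

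$$\widehat T=\hat s\Big(\sum_jU_j+\zeta\Big),\qquad \zeta=Y+\Big(1-v_0-\sum_jV_j^2\Big)_+^{1/2}Z'.\tag{5.1}$$

If the condition of Lemma 3 fails, take $Y=0$.

**Theorem 5.1.** *Let $\beta>1$, $f\in\mathcal F_d^\beta$, $\boldsymbol\theta\in\Theta_f$ and $\sigma\in[\sigma_0,1]$. Outside an event of negligible probability, $\hat s/s(\boldsymbol\theta)=1+O(1/\log n)$. Moreover,*

$$\sup_{x\in\mathbb R}\big|\mathbb P_{\boldsymbol\theta}\{\widehat T-f(\boldsymbol\theta)\le x\hat s\}-\Phi(x)\big|\lesssim b,$$

$$\sup_{x\ge0}\big|\mathbb P_{\boldsymbol\theta}\{|\widehat T-f(\boldsymbol\theta)|\le x\hat s\}-(2\Phi(x)-1)\big|\lesssim b^2.$$

The proof is in Appendix A.5.

**Remark 2.** The noise $\zeta$ has characteristic function close to $e^{-u^2/2}\prod_j\cosh(uV_j)$. Additivity and the mean value property turn this product into an exact Gaussian transform. Replacing an exact signed kernel by a nearby probability kernel is also the idea behind the reductions of Lou et al. (2024).

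**Remark 3.** External randomization can be avoided in (4.3) and (5.1). The ratio of two coordinates of an unused residual contrast is Cauchy and independent of the statistics used, so it can generate the noise.

## 6. Minimax Lower Bounds

Here $\sigma=1$ is known. The first obstruction applies to a single fixed function, which may be analytic.

**Theorem 6.1.** *Fix a function $g$ that is three times continuously differentiable on an open interval $I$, with $g'\ne0$ on $I$ and $g''(x_0)\ne0$ for some $x_0\in I$. Let $f(\boldsymbol\theta)=\sum_jg(\theta_j)$. For any estimator $T$, let $\Delta$ be the quantity (2.1) with the supremum taken only over $\boldsymbol\theta=(x,\dots,x)$, $x\in I$. There are $c,c_*>0$, depending only on $g,I,x_0$, such that*

$$\Delta\ge c\,\frac{\kappa^2}{\kappa+\delta}\qquad\text{for }0\le\delta\le c_*\kappa^{2/3}.$$

The proof, in Appendix A.6, recovers weighted moments of the difference between $T$ and a sufficient statistic from the marginal laws of $T$ alone. Too accurate a normal approximation would make these moments violate the Cauchy–Schwarz inequality. This last step resembles the argument of Pawula (1967).

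The second obstruction comes from finite smoothness.

**Theorem 6.2.** *Let $\beta>1$ and $c_0\le c_\beta L$, where $c_\beta>0$ depends only on $\beta$. Fix $\gamma\in(0,1)$ and $H>0$, and let $z_*=\Phi^{-1}(1-\gamma/2)$. There are $\epsilon_0=\epsilon_0(\gamma)>0$ and a function $f\in\mathcal F_d^\beta$, depending on $n$, for which the following hold.*

*(i) Every estimator satisfies $\Delta_\delta(T,f)\gtrsim1\wedge b$ for all $\delta\in[0,1]$.*

*(ii) If $\beta\ge1+\alpha$ and $\mathbb P_{\boldsymbol\theta}\{|T_+-f(\boldsymbol\theta)|\le Hs(\boldsymbol\theta)\}\ge1/2$ on $\Theta_f$, then*

$$\sup_{\boldsymbol\theta\in\Theta_f}\big|\mathbb P_{\boldsymbol\theta}\{f(\boldsymbol\theta)\le T_+\}-(1-\gamma)\big|\gtrsim b.$$

*(iii) If $\beta\ge1+\alpha$, $T_-\le T_+$, and $\mathbb P_{\boldsymbol\theta}\{T_+-T_-\le(2z_*+\epsilon_0)s(\boldsymbol\theta)\}\ge1-\epsilon_0$ on $\Theta_f$, then*

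$$\sup_{\boldsymbol\theta\in\Theta_f}\big|\mathbb P_{\boldsymbol\theta}\{T_-\le f(\boldsymbol\theta)\le T_+\}-(1-\gamma)\big|\gtrsim b^2.$$

The proof is in Appendix A.7. Combine Theorems 4.1 and 6.2(i) with Theorem 6.1, applied to a small multiple of $\sin x$ near $\pi/4$. After decreasing $c_\beta$ if necessary, we obtain the following rates.

**Corollary 6.1.** *Let $0<\alpha<1$, $\beta>1$, $\sigma=1$ and $c_0\le c_\beta L$. Then*

$$\Delta_\delta^*\asymp\begin{cases}1\wedge\Big(b+\dfrac{\kappa^2}{\kappa+\delta}\Big),&0\le\delta\le c_*(nd)^{-1/3},\\[2mm] 1\wedge b,&C_*(nd)^{-1/3}\le\delta\le1.\end{cases}$$

**Remark 4.** At $\delta=0$ there are two smoothness thresholds. The minimax error tends to zero exactly when $\beta\ge1+\alpha$, including the endpoint. It stops improving at $\beta=2(1+\alpha)$, where it reaches $(nd)^{-1/2}$.

**Remark 5.** If $\beta>7(1+\alpha)/3$, the exponent jumps as $\delta$ increases. Multiplying $\delta$ by a constant takes the optimal error from order $(nd)^{-2/3}$ to the polynomially smaller order $b$.

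**Remark 6.** Let $\beta\ge1+\alpha$. By Theorem 5.1, the interval $\widehat T\pm z_*\hat s$ meets the length condition in (iii). The bound $\widehat T+\Phi^{-1}(1-\gamma)\hat s$ meets the condition in (ii) when $H\ge1+|\Phi^{-1}(1-\gamma)|$. Thus $b^2$ and $b$ are the minimax coverage errors in these classes. Some size condition is necessary, since reporting $\mathbb R$ with probability $1-\gamma$ and the empty set otherwise has exact coverage.

## 7. Conclusion and Discussion

For $d=n^\alpha$ with $0<\alpha<1$ and gradients of order $\sqrt d$, two effects limit inference on a smooth additive function. An undetectable bias costs $b$ in one-sided coverage and $b^2$ in two-sided coverage at efficient length. Curvature costs $(nd)^{-1/2}$ under exact Cramér–Rao scaling, and removing this cost at every smoothness level takes a relative variance increase of order $(nd)^{-1/3}$.

We have not determined the rate inside the window $c_*<\delta(nd)^{1/3}<C_*$ when $\beta>7(1+\alpha)/3$. The tuning constants were chosen for the proofs, and we make no claim about performance at moderate sample sizes.

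## A. Proofs

Write $d_{\rm Kol}$ for Kolmogorov distance. For $v\asymp1$ and $R>0$, Esseen's inequality (Feller, 1971, XVI.3) states that

$$d_{\rm Kol}(W,\mathcal N(0,v))\lesssim\int_{-R}^R\big|\mathbb Ee^{iuW}-e^{-vu^2/2}\big|\frac{du}{|u|}+\frac1R.$$

We use it in the following form. Suppose that $\mathbb E|W|\lesssim1$ and

$$\big|\mathbb Ee^{iuW}-e^{-vu^2/2}\big|\lesssim\epsilon_n(u^2+u^4)e^{-vu^2/2}+n^{-\beta}\quad\text{for all }u.\tag{A.1}$$

Then $d_{\rm Kol}(W,\mathcal N(0,v))\lesssim\epsilon_n+n^{-\beta}\log n$. To see this, take $R=n^\beta$ and use the first moment bound for $|u|\le n^{-\beta}$.

### A.1. Proof of Lemma 1

The kernel $Q$ has integral one, and all its higher moments vanish. Taylor's formula for $f_j^{(k)}$ gives the first claim. Next,

$$F_j^{(\ell+1)}(x)=\Lambda\int\big[f_j^{(\ell)}(x-t/\Lambda)-f_j^{(\ell)}(x)\big]Q'(t)\,dt=O(\Lambda^{\ell+1-\beta}).$$

An entire function $G$ of exponential type at most $\Lambda$ that is bounded on $\mathbb R$ satisfies $|G(x+iy)|\le e^{\Lambda|y|}\sup_{\mathbb R}|G|$ (Boas, 1954, Chapter 6). Put $\lambda=\sqrt{a\log n}\ge1$. By Taylor's formula, the left side of (3.1) is at most a constant times

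$$\tau^\ell\Lambda^{\ell+1-\beta}|w|^{\ell+1-k}e^{2\lambda|w|}\lesssim n^{-(\beta-1)/2}\lambda e^{3\lambda|w|}.$$

Since $\lambda\le n^{\rho/2}$ and $3\lambda|w|\le2\sqrt a(\log n+|w|^2)$, this proves (3.1).

The bound on the disc follows from $2\sqrt a(2\beta+3)\le\rho/2$. Finally, $\mathbb E\max_je^{|w_j|^2/4}\le2d$ and $16K\sqrt a\le1$. Jensen's inequality gives

$$\big\|\max_j\mathcal E(w_j)\big\|_{L^{2K}}\le n^{-\rho/2+2\sqrt a}(2d)^{8\sqrt a}\lesssim1.\qquad\square$$

In particular, for $\boldsymbol\theta\in\Theta_f$,

$$|F(\boldsymbol\theta)-f(\boldsymbol\theta)|\lesssim b\,s(\boldsymbol\theta),\qquad \|\nabla F(\boldsymbol\theta)\|^2=(1+O(\eta))\|\nabla f(\boldsymbol\theta)\|^2.\tag{A.2}$$

### A.2. Proof of Theorem 3.1

We use Theorem 2.2 of Chatterjee (2009). If $W$ is a $C^2$ function of a standard Gaussian vector and has a finite fourth moment, its total variation distance from the normal law with the same mean and variance is at most

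$$\frac{2\sqrt5\,(\mathbb E\|\nabla W\|^4)^{1/4}(\mathbb E\|\nabla^2W\|_{\rm op}^4)^{1/4}}{\operatorname{Var}W}.\tag{A.3}$$

Let $G_j(w)=[F_j(\theta_j+\tau w)-F_j(\theta_j)]/\tau$ and

$$W=\frac{\widehat f-F(\boldsymbol\theta)}\tau=\sum_j\operatorname{Re}G_j(w_j).$$

By the Cauchy–Riemann equations, $\|\nabla W\|^2=\sum_j|G_j'(w_j)|^2$ and $\|\nabla^2W\|_{\rm op}=\max_j|G_j''(w_j)|$. Lemma 1 bounds the two fourth moment factors in (A.3) by $C\sqrt d$ and $C(\tau+\eta)$.

The entire function $G_j(w)-F_j'(\theta_j)w$ vanishes to second order at zero. Integration over circles shows that it is orthogonal to $1$, $w$ and $\bar w$. By Lemma 1, its $L^2$ norm is $O(\tau+\eta)$. Hence

$$\operatorname{Var}W=\|\nabla F(\boldsymbol\theta)\|^2+O\big(d(\tau+\eta)^2\big)=\big(1+O(\tau^2+\eta)\big)\|\nabla f(\boldsymbol\theta)\|^2.$$

Together with (A.2) and (A.3), this gives

$$\Delta_0(\widehat f,f)\lesssim\frac{\tau+\eta}{\sqrt d}+\tau^2+\eta+b\lesssim\kappa+b.\qquad\square$$

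### A.3. Proofs of Lemmas 2 and 3

*Lemma 2.* The polynomial $P=P_{j,x}$ has bounded coefficients. Since odd moments of $Z$ vanish,

$$c_{j2}=\tau^{-2}\big[\mathbb EP(i\tau Z)^2-(\mathbb EP(i\tau Z))^2\big]+(1+\delta)\mathbb EP'(i\tau Z)^2=\delta F_j'(x)^2+O(\tau^2).$$

By the diagram formula (Peccati and Taqqu, 2011), the joint cumulant of $Z^{r_1},\dots,Z^{r_m}$ counts the pairings that connect $m$ groups of sizes $r_1,\dots,r_m$. It vanishes unless $\sum r_l\ge2(m-1)$. A joint cumulant of $m$ polynomials in $\tau Z$ with bounded degrees and coefficients is therefore $O(\tau^{2m-2})$.

The coefficient $c_{jk}$ is a bounded linear combination of joint cumulants of $p$ copies of $P(i\tau Z)/\tau$ and $q$ copies of $P'(i\tau Z)^2$, with $p+2q=k$. Each is $O(\tau^{-p+2(p+q-1)})=O(\tau^{k-2})$. Finally, $d^{1-k/2}\tau^{k-2}=\kappa^{k-2}$. $\square$

*Lemma 3.* By scaling, take $v_0=1$. Let $y_0,\dots,y_K$ be the nodes of the $(K+1)$-point Gauss quadrature for $\mathcal N(0,1)$. The desired moments of orders $0,\dots,K$ are polynomials in the cumulants, and a Vandermonde system determines the weights from those moments.

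When all $\Gamma_k$ vanish, the solution consists of the quadrature weights, which are strictly positive. It stays positive for small $\Gamma_k$. The two main terms in (4.2) have the same derivatives at zero through order $K$, so Taylor's formula completes the proof. $\square$

### A.4. Proof of Theorem 4.1

For $\delta\le\kappa$, the claim follows from Theorem 3.1, because changing the scale costs $O(\delta)$. Assume $\delta>\kappa$ and fix $\boldsymbol\theta\in\Theta_f$. Put

$$X_j=\frac{g_j(\bar x_j)-F_j(\theta_j)}\tau,\qquad W=\frac{T_\delta-F(\boldsymbol\theta)}{\tau\sqrt d}=\frac1{\sqrt d}\sum_jX_j+\zeta.$$

Let $v_j=(1+\delta)F_j'(\theta_j)^2$ for $1\le j\le d$, and let $v=d^{-1}\sum_{j=1}^dv_j\asymp1$. We prove (A.1) with $\epsilon_n=\eta$ in case (a) and $\epsilon_n=\eta+\kappa^2/\delta$ in case (b). The theorem then follows from (A.2).

**Step 1: individual coordinates.** Lemma 1 gives $\|g_j'-f_j'\|_\infty=o(1)$. Thus $X_j$ is a centered, uniformly Lipschitz function of a standard normal variable. Its moments are bounded, and $\mathbb E|W|\lesssim1$.

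At least $cd$ indices satisfy $|f_j'(\theta_j)|\ge c_0/2$. For these indices, $|g_j'|$ lies in $[c_0/3,2L]$ on $[\theta_j-\tau,\theta_j+\tau]$. The law of $X_j$ then dominates a fixed multiple of a uniform law on an interval of fixed length. Consequently,

$$|\mathbb Ee^{itX_j}|\le1-c(t^2\wedge1),\qquad t\in\mathbb R.\tag{A.4}$$

Define $c_{jk}^*$ as in (4.1), with $F_j(x+\cdot)$ in place of $P_{j,x}$. The deterministic term $zF_j(x)/\tau$ affects only $k=1$. After its removal, the two random coefficients in the exponent are bounded in $L^K$, and by Lemma 1 the replacement changes them by $O(\eta)$ in $L^K$. Hence $|c_{jk}^*-c_{jk}|\lesssim\eta$ for $2\le k\le K$. Also $c_{j1}^*=g_j/\tau$.

Apply the mean value property to each coefficient. This gives the formal identity

$$\mathbb E\exp\Big\{zX_j+\sum_{k\ge2}c_{jk}^*(\bar x_j)\frac{z^k}{k!}\Big\}=e^{v_jz^2/2}.$$

Write $R_j(z)=\sum_{k=2}^Kc_{jk}(\bar x_j)z^k/k!$. For purely imaginary $z$ with $|z|\le1$, Taylor's formula now yields

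$$\mathbb Ee^{zX_j+R_j(z)}=e^{v_jz^2/2}+O\big(\eta|z|^2+|z|^{K+1}\big).\tag{A.5}$$

**Step 2: high frequencies.** The event $\Omega=\{\max_j|\bar x_j-\theta_j|\le n^{-1/4}\}$ has $\mathbb P(\Omega^c)\le2de^{-\sqrt n/2}$. On $\Omega$, Lemma 2 and $\tau^2=o(\delta)$ give $\Gamma_2\ge c_0^2\delta/2$. The Gaussian part of $\zeta$ then has variance at least $c_0^2\delta/4$. Therefore $\mathbb Ee^{iuW}$ is negligible for $|u|\ge U:=\delta^{-1/2}\log n$.

For the rest of the proof, let $|u|\le U$ and $z=iu/\sqrt d$. Define

$$\chi(u)=e^{-(\Gamma_2-v_0)u^2/2}\,\mathbb E[e^{iuY}\mid\bar{\mathbf x}].$$

On $\Omega$ this is the conditional characteristic function of $\zeta$. Everywhere, $|\chi(u)|\le e^{C\log^2n}$. Hence

$$\mathbb Ee^{iuW}=\mathbb E\big[e^{z\sum_jX_j}\chi(u)\big]+O(n^{-\beta}).\tag{A.6}$$

In case (a),

$$\chi(u)=e^{v_0u^2/2}\,\mathbb E[e^{iuY}\mid\bar{\mathbf x}]\prod_je^{r_j},\qquad r_j=c_{j2}(\bar x_j)z^2/2.$$

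In case (b), $\chi(u)=\prod_je^{r_j}$ with

$$r_j=c_{j2}(\bar x_j)z^2/2+\mu_j\big(e^{iuh_j}-1-iuh_j+u^2h_j^2/2\big).$$

In both cases, $r_j$ depends only on $\bar x_j$, and $|r_j|\lesssim\delta u^2/d\le(\log^2n)/d$.

**Step 3: intermediate frequencies.** Suppose that $\log^2n\le|u|\le U$. By (A.4), for every set $J$ of at most $K$ indices,

$$\prod_{j\notin J}\big|\mathbb Ee^{zX_j+r_j}\big|\le\exp\{C\log^2n-c(u^2\wedge d)\}\le e^{-c'\log^4n}.$$

This makes (A.6) negligible in case (b).

In case (a), each $\Gamma_kv_0^{-k/2}$, $k\ge3$, is an average of bounded functions of single coordinates. By Lemma 3, $\mathbb E[e^{iuY}\mid\bar{\mathbf x}]$ is a linear combination, with bounded total weight, of bounded functions of at most $K$ coordinates. Apply the last display to each term, and use $e^{v_0u^2/2}\le e^{C\log^2n}$. Again (A.6) is negligible.

In Steps 2 and 3 we have $|u|\ge\log n$, so $e^{-vu^2/2}$ is negligible as well.

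**Step 4: low frequencies.** Suppose that $|u|\le U\wedge\log^2n$. In case (a), (4.2) and the choice of $K$ give $\chi(u)=\prod_je^{R_j(z)}+O(n^{-\beta})$ on $\Omega$. This product is also bounded by $e^{C\log^2n}$ everywhere, so it may replace $\chi(u)$ in (A.6).

In case (b), the quadratic and cubic terms of $r_j$ and $R_j(z)$ agree. Thus

$$|r_j-R_j(z)|\lesssim\mu_jh^4u^4+\tau^2|z|^4\lesssim\frac{\kappa^2u^4}{\delta d}.$$

Finally, $|z|^{K-1}\le\eta$. By (A.5) and independence, in both cases

$$\mathbb Ee^{iuW}=\prod_{j=1}^de^{-v_ju^2/(2d)}\Big(1+O\Big(\frac{\epsilon_n(u^2+u^4)}d\Big)\Big)+O(n^{-\beta}).$$

Since $\epsilon_n\le\eta+\kappa$, we have $\epsilon_n(u^2+u^4)=o(1)$ in this range. This proves (A.1). $\square$

### A.5. Proof of Theorem 5.1

Now $\tau=\sigma/\sqrt{n_1}$. The functions $f_j'$ are Hölder of order $(\beta-1)\wedge1$. Gaussian and chi-square tail bounds show that, outside a pilot event of negligible probability,

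$$\hat s^2=\big(1+1/\log n+O(n^{-c})\big)\tau^2\|\nabla f(\boldsymbol\theta)\|^2\tag{A.7}$$

for some $c>0$. This proves the first claim. Fix a pilot satisfying (A.7).

The event $\Omega=\{\max_j|w_j|^2\le2(\beta+1)\log n\}$ has $\mathbb P(\Omega^c)\le n^{-\beta}$. Given $\Omega$, the $w_j$ are independent, bounded and rotation invariant. Furthermore,

$$e^{iuU_j}\cosh(uV_j)=\tfrac12e^{iuF_j(\theta_j+\tau w_j)/\hat s}+\tfrac12e^{iuF_j(\theta_j+\tau\bar w_j)/\hat s}.$$

Put $\chi(u)=e^{-u^2/2}\prod_j\cosh(uV_j)$. The mean value property gives the exact identity

$$\mathbb E\big[e^{iu\sum_jU_j}\chi(u)\mid\Omega\big]=e^{iuF(\boldsymbol\theta)/\hat s-u^2/2}.\tag{A.8}$$

On $\Omega$, Lemma 1 gives

$$V_j=\frac\tau{\hat s}\big(f_j'(\theta_j)\operatorname{Im}w_j+O(n^{-c})\big),\qquad \max_j|V_j|\lesssim\sqrt{\frac{\log n}d}.$$

Let $\Omega'$ be the part of $\Omega$ on which $|\sum_jf_j'(\theta_j)^2((\operatorname{Im}w_j)^2-1)|\le d^{3/4}$. Bernstein's inequality gives $\mathbb P(\Omega\setminus\Omega')\le2e^{-c\sqrt d}$. On $\Omega'$, by (A.7),

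$$1-v_0-\sum_jV_j^2\ge\frac1{2\log n}.$$

There we also have $\Gamma_3=0$ and $|\Gamma_k|\lesssim((\log n)/d)^{(k-2)/2}=o(v_0^{k/2})$ for $4\le k\le K$, so Lemma 3 applies.

For $|u|\le\log^2n$, formula (4.2) and the expansion of $\log\cosh$ show that, on $\Omega'$,

$$\big|\mathbb E[e^{iu\zeta}\mid\text{data}]-\chi(u)\big|\lesssim(|u|d^{-1/6})^{K+1}+d\max_j|uV_j|^{K+1}\lesssim n^{-\beta}.$$

On $\Omega$ we have $\chi(u)\le e^{C\log^5n}$ in this range, so $\Omega\setminus\Omega'$ contributes negligibly to (A.8). For $|u|>\log^2n$, the Gaussian part of $\zeta$ makes its conditional characteristic function negligible on $\Omega'$.

Let $W=(\widehat T-F(\boldsymbol\theta))/\hat s$. Given the pilot and $\Omega$, it therefore satisfies (A.1) with $v=1$ and $\epsilon_n=0$. Its first absolute moment is bounded, because $\zeta$ has bounded variance and the variables $U_j-F_j(\theta_j)/\hat s$ are independent and centered, with variances $O(1/d)$. Hence, given the pilot,

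$$d_{\rm Kol}(W,\mathcal N(0,1))\lesssim n^{-\beta}\log n.$$

Finally, $(\widehat T-f(\boldsymbol\theta))/\hat s=W+B$, where $B$ is fixed given the pilot and $|B|\lesssim b$ by (A.2). The shift changes $\Phi(x)$ by $O(|B|)$. It changes $2\Phi(x)-1$ by $O(B^2)$, since $\Phi(x-B)-\Phi(-x-B)$ is even in $B$ and has a bounded second derivative. Averaging over the pilot completes the proof. $\square$

### A.6. Proof of Theorem 6.1

**Step 1: a one-dimensional model.** Changing signs if needed, assume $g'(x_0)>0$. Take $\theta_j=x_0+\kappa t$ for all $j$. Then

$$S=\sqrt{n/d}\sum_j(\bar x_j-x_0)\sim\mathcal N(t,1)$$

is sufficient for $t$. Put

$$q=\kappa\,\frac{g''(x_0)}{g'(x_0)},\qquad \widetilde T=\frac{T-dg(x_0)}{g'(x_0)\sqrt{d/n}},\qquad T^\circ=t+\frac{qt^2}2+\sqrt{1+\delta}\,(1+qt)Z.$$

For each fixed $t\in\mathbb R$,

$$d_{\rm Kol}(\widetilde T,T^\circ)\le\Delta+C\kappa^2(1+|t|)^3.\tag{A.9}$$

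For $|t|\le c/\kappa$, this follows from Taylor's formula for $g$ and $g'$. For larger $|t|$, it holds because the right side exceeds one.

**Step 2: weighted moments.** Give $t$ the prior $\mathcal N(0,1)$. Given the data and the randomization, $2t\sim\mathcal N(S,2)$. Let $H_k$ be the monic Hermite polynomials for $\mathcal N(0,2)$. They satisfy $H_k'=kH_{k-1}$ and $\mathbb EH_k(y+\sqrt2Z)=y^k$. With $\psi(x)=e^{-x^2}$, it follows that

$$m_k:=\mathbb E\big[\psi(\widetilde T)(\widetilde T-S)^k\big]=\mathbb E\big[\psi(\widetilde T)H_k(\widetilde T-2t)\big].$$

The first expression and the Cauchy–Schwarz inequality give

$$m_3^2\le m_2m_4.\tag{A.10}$$

For $k\le4$, the function $x\mapsto\psi(x)H_k(x-2t)$ has total variation and second derivative bounded by $C(1+|t|)^4$. By (A.9), replacing $\widetilde T$ by $T^\circ$ in the second expression for $m_k$ costs $O(\Delta+\kappa^2)$.

**Step 3: evaluation.** The variables $A=Z+t$ and $B=Z-t$ are independent $\mathcal N(0,2)$. To first order in $(q,\delta)$, the difference $T^\circ-A$ equals

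$$D=q(t^2/2+tZ)+\delta Z/2.$$

As a polynomial in $B$ with $A$ fixed, $D$ has degree two and leading coefficient $-q/8$.

Put $R=\Delta+\kappa^2+\delta^2$. Since $A-2t=B$ and $\mathbb EH_k(B)=0$, Taylor's formula gives, for $k=2,3,4$,

$$m_k=\mathbb E\big[D\{\psi'(A)H_k(B)+k\psi(A)H_{k-1}(B)\}\big]+O(R).$$

Both $H_3(B)$ and $H_4(B)$ are orthogonal to quadratics in $B$, and $\mathbb E[B^2H_2(B)]=8$. Therefore

$$m_2=O(\kappa+\delta+R),\qquad m_3=-3q\,\mathbb E\psi(A)+O(R),\qquad m_4=O(R).$$

If $R\le c_1\kappa$ for a sufficiently small $c_1$, then (A.10) gives $\kappa^2\lesssim(\kappa+\delta)R$. If $R>c_1\kappa$, the same inequality is immediate. Thus $R\ge c_2\kappa^2/(\kappa+\delta)$ in all cases.

For $\delta\le c_*\kappa^{2/3}$, with $c_*$ small and $n$ large,

$$(\kappa^2+\delta^2)(\kappa+\delta)\le(\kappa+\delta)^3\le c_2\kappa^2/2.$$

Subtracting $\kappa^2+\delta^2$ from $R$ proves the theorem. $\square$

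### A.7. Proof of Theorem 6.2

**The function.** Let $m=\lfloor d/2\rfloor$ and $\Lambda_*=M_1\sqrt{n\log n}$, with $M_1$ chosen below. Take a smooth compactly supported $g_0$ with $g_0(x)=x$ on $[-2,2]$. Take a smooth 1-periodic $\omega$ with $\omega(\nu/3)=\nu$ and $\omega'(\nu/3)=0$ for $\nu=-1,0,1$. Set

$$f_j(x)=a_0\big[g_0(x)+\mathbf 1\{j\le m\}\Lambda_*^{-\beta}\omega(\Lambda_*x)\big].$$

For $a_0=c_\beta L$ with $c_\beta$ small, we have $f\in\mathcal F_d^\beta$.

Suppose that $\boldsymbol\theta\in[-1,1]^d$ and that $\theta_1,\dots,\theta_m$ lie in the lattice $(\mathbb Z+\nu/3)/\Lambda_*$. Then $\nabla f(\boldsymbol\theta)=(a_0,\dots,a_0)$, so $\boldsymbol\theta\in\Theta_f$ and $s(\boldsymbol\theta)=s_0:=a_0\sqrt{d/n}$. Moreover,

$$\frac{f(\boldsymbol\theta)}{s_0}=\mu+\nu b_*,\qquad \mu=\sqrt{n/d}\sum_j\theta_j,\qquad b_*=m\sqrt{n/d}\,\Lambda_*^{-\beta}\asymp b.\tag{A.11}$$

**The priors.** Under $\Pi$, let the $\theta_j$ be independent $\mathcal N(0,V/n)$. The constant $V\ge1$ depends only on $\gamma$ and is chosen in part (iii). Obtain $\Pi_\nu$ by restricting each of the first $m$ coordinates to the lattice above, with weights proportional to its Gaussian density. Under each prior, $\boldsymbol\theta\notin[-1,1]^d$ has negligible probability.

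We claim that the joint laws of the data and $\mu$ under $\Pi_\nu$ and $\Pi$ are at negligible total variation distance. The argument is the Gaussian smoothing of a lattice, as in Micciancio and Regev (2007).

Write $\vartheta_j=\sqrt n\,\theta_j$. For $j\le m$, consider

$$\big(\sqrt n\,\bar x_j,\ \sqrt n\,\bar x_{j+m},\ \vartheta_j+\vartheta_{j+m}\big).$$

Given $\vartheta_j$, this vector is Gaussian with mean $\vartheta_j(1,0,1)$ and a fixed nonsingular covariance. Under $\Pi$, its density at any point is the integral of a Gaussian function of $\vartheta_j$, whose variance $\varsigma^2\le V$ depends only on $V$. Under $\Pi_\nu$, it is the corresponding Riemann sum with mesh $1/(M_1\sqrt{\log n})$, divided by the Riemann sum of the prior density.

By Poisson summation, the ratio of the two densities is uniformly $1+O(n^{-2\pi^2\varsigma^2M_1^2})$. Choose $M_1$ so that the error is $O(n^{-\beta-1})$, and multiply over the independent pairs. Any unpaired coordinate, the residuals and the randomization are independent of these triples and have the same law under both priors. This proves the claim.

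Thus, up to negligible error, probabilities under $\Pi_\nu$ may be computed under $\Pi$ with $f(\boldsymbol\theta)/s_0$ replaced by $\mu+\nu b_*$. Under $\Pi$, the posterior law of $\mu$ is $\mathcal N(\hat\mu,r^2)$, where $\hat\mu$ is the posterior mean and $r^2=V/(1+V)$.

**Part (i).** For every $x$ and $\nu$,

$$\big|\mathbb P_\Pi\{T/s_0-\mu\le x+\nu b_*\}-\Phi(x/\sqrt{1+\delta})\big|\le\Delta_\delta(T,f)+O(n^{-\beta}).$$

The choices $(x,\nu)=(0,1)$ and $(b_*,0)$ give the same event. Hence

$$2\Delta_\delta(T,f)\ge\Phi(b_*/\sqrt2)-\tfrac12-O(n^{-\beta})\gtrsim1\wedge b.$$

**Part (ii).** Here $b_*\to0$. Put $A=T_+/s_0-\hat\mu$. The average coverage under $\Pi_\nu$ is

$$\mathbb E_\Pi\Phi\big((A-\nu b_*)/r\big)+O(n^{-\beta}).$$

The size condition, applied under $\Pi_0$, gives $\mathbb P_\Pi\{|T_+/s_0-\mu|\le H\}\ge1/2-o(1)$. Since $\mathbb P_\Pi\{|\mu-\hat\mu|>2\}\le0.05$, we obtain $\mathbb P_\Pi\{|A|\le H+2\}\ge0.4$. The average coverages for $\nu=0$ and $\nu=1$ therefore differ by at least $cb_*$. One of them differs from $1-\gamma$ by at least half this amount.

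**Part (iii).** Put $A_\pm=(T_\pm/s_0-\hat\mu)/r$ and

$$p(t)=\mathbb E_\Pi\big[\Phi(A_+-t)-\Phi(A_--t)\big].$$

The average coverage under $\Pi_\nu$ is $p(\nu b_*/r)+O(n^{-\beta})$. Also $|p'''|\lesssim1$, and

$$p''(0)=\mathbb E_\Pi\big[A_-\phi(A_-)-A_+\phi(A_+)\big].\tag{A.12}$$

The interval $[-z_*,z_*]$ is the only closed interval of length at most $2z_*$ with standard Gaussian mass at least $1-\gamma$. By compactness, there is $\epsilon_1=\epsilon_1(\gamma)\in(0,1)$ such that the integrand in (A.12) is at most $-z_*\phi(z_*)$ whenever $[A_-,A_+]$ has length at most $2z_*+\epsilon_1$ and mass at least $1-\gamma-\epsilon_1$.

Take $\epsilon_0\le\epsilon_1/2$ small. Then choose $V$ so that $(2z_*+\epsilon_0)/r\le2z_*+2\epsilon_0$. The event $E=\{A_+-A_-\le2z_*+2\epsilon_0\}$ has $\Pi$-probability at least $1-\epsilon_0-o(1)$.

We may assume that the coverage error is at most $\epsilon_0$, since otherwise there is nothing to prove. The variable

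$$D=1-\gamma+\epsilon_0-\big[\Phi(A_+)-\Phi(A_-)\big]$$

then has mean at most $2\epsilon_0+o(1)$. It is nonnegative on $E$ and at least $-1$ everywhere. Markov's inequality gives

$$\mathbb P_\Pi\big(E\cap\{D\le\epsilon_1\}\big)\ge1-5\epsilon_0/\epsilon_1.$$

The integrand in (A.12) is bounded by one in absolute value. For $\epsilon_0$ sufficiently small in terms of $\gamma$, we conclude that $p''(0)\le-z_*\phi(z_*)/2$. Since $b_*\to0$,

$$p(b_*/r)+p(-b_*/r)-2p(0)\le-cb_*^2.$$

Negligible terms are $o(b^2)$. At least one of the three average coverages therefore differs from $1-\gamma$ by at least a constant multiple of $b^2$. $\square$
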